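# When is planning inference tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning in a Markov decision process is a type of variational inference: Lázaro-Gredilla et al. (2024) showed that the best exponential utility is the maximum of a concave free energy. Can this maximum be found when the state is factored? The exact problem then has exponentially many variables, and its local relaxations can be far from the true value. We answer in terms of the risk parameter $\lambda$ and the total influence $\rho$ of one state variable on the next state. With a fixed number of actions, rewards in $[0,1]$ and $\rho e^{|\lambda|}<1$, the variational problem has an $\varepsilon$-optimal solution of polynomial size. We compute it in randomized time polynomial in the size of the model, the horizon and $1/\varepsilon$. This needs no discounting and no assumption on treewidth or on the form of the value function, and $\lambda$ may be negative. The threshold is sharp: when $\rho e^{|\lambda|}>1$, approximation within a constant is PSPACE-hard. For additive rewards, the degree of our polynomial is optimal up to a constant factor under the randomized exponential time hypothesis.

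## 1 Introduction

Theorem 1 of Lázaro-Gredilla et al. (2024) identifies the entropy term that makes variational inference (VI) perform exact planning in a Markov decision process (MDP). The resulting problem is concave, so it is tractable when the states can be listed. In a factored MDP they cannot. For that case the same paper offers a concave upper bound and a message-passing algorithm, value belief propagation (VBP), neither with a bound on its error.

Here we strengthen the theorem for factored MDPs. When the dynamics forget faster than the exponential utility amplifies rare events, the *unrelaxed* variational problem can be solved to any accuracy in polynomial time. The solution gives the utility, a reactive policy and a sampler for the variational distribution. We then show that the condition cannot be relaxed, which locates the boundary between tractable and intractable planning inference at $\rho e^{|\lambda|}=1$.

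## 2 Background

### 2.1 Factored MDPs and notation

A state $x\in\mathcal X$ consists of $N_e$ entities $x^{(i)}$, each with $N_s$ values. There are $N_a\ge2$ actions and the horizon is $T$. The dynamics factorize as
$$P_t(x'|x,a)=\prod_i P_{t,i}(x'^{(i)}|x,a),$$
where each factor is a table over the action and the parents of entity $i$. The initial distribution is a product. We treat it as a step $t=0$, with zero reward, that ignores its state and action. This step starts from a fixed reference state $x_0=o$ with a fixed action.

Rewards $R_t(x,a,x')$ lie in $[0,1]$ and are given as sums of tables or, more generally, by circuits. A range of length $r$ reduces to this case by replacing $(\lambda,\varepsilon)$ with $(\lambda r,\varepsilon/r)$. We write $n$ for $T$ plus the length of the description of the MDP.

Let $d(x,y)$ be the number of entities in which $x$ and $y$ differ. The MDP has *influence at most* $\rho$ if
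$$\sum_i\big\|P_{t,i}(\cdot|x,a)-P_{t,i}(\cdot|y,a)\big\|_{\rm TV}\le\rho\qquad\text{for all }t,a\text{ and all }x,y\text{ with }d(x,y)=1.\tag{1}$$
For $\rho<1$ this is a condition of the type introduced by Dobrushin (1970). As an example, suppose that each entity ignores its parents with probability $1-p$ and has at most $D$ children. Then Eq. (1) holds with $\rho=pD$, on any graph. The effect of the action is unrestricted.

Finally, let $\ell\le1$ be the largest change in a reward caused by changing one entity of $x$ or of $x'$. An average of $N_r$ terms in $[0,1]$, with each entity in at most $D$ of them, has $\ell\le D/N_r$.

### 2.2 Planning as variational inference

We write $\langle\cdot\rangle$ for expectation and $\mathcal C[Z]=\frac1\lambda\log\langle e^{\lambda Z}\rangle$, with $\mathcal C[Z]=\langle Z\rangle$ when $\lambda=0$. The *utility* is $F_\lambda=\max_\pi\mathcal C[\sum_tR_t]$. It is given by the recursion (Howard and Matheson, 1972)
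$$V_T=0,\qquad Q_t(x,a)=\mathcal C\big[R_t(x,a,x')+V_{t+1}(x')\big],\qquad V_t(x)=\max_aQ_t(x,a),$$
with $F_\lambda=V_0(o)$, whether or not policies may use the history.

For a distribution $q$ over trajectories, the energy and the planning entropy $\sum_tH_q(x_{t+1}|x_t,a_t)$ combine into
$$F_\lambda(q)=\sum_{t=0}^{T-1}\Big\langle R_t-\tfrac1\lambda\,\mathrm{KL}\big(q(\cdot|x_t,a_t)\,\|\,P_t(\cdot|x_t,a_t)\big)\Big\rangle_q .\tag{2}$$
We only consider $q$ for which the divergences are finite. For $\lambda=0$ they are required to vanish and are dropped. Lázaro-Gredilla et al. (2024, Theorem 1 and its corollary) prove that for $\lambda\ge0$
$$F_\lambda=\max_qF_\lambda(q).\tag{3}$$

Let $q_{\pi,\mu}$ be the Markov distribution with policy $\pi_t(a|x)$ and transitions $\mu_t(x'|x,a)$. For $\lambda<0$, the counterpart of Eq. (3) is the familiar game
$$F_\lambda=\max_\pi\min_\mu F_\lambda(q_{\pi,\mu}).$$
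Appendix A recalls a derivation of both formulas.

## 3 Methods

| Formulation for a factored MDP | Size | Error |
|---|---|---|
| Eq. (3) | exponential in $N_e$ | $0$ |
| Local concave relaxation | polynomial | can be linear in $T$, even at $\rho=0$ |
| VBP | polynomial | no known bound |
| **Theorem 1** (solution of the variational problem) | polynomial | $\varepsilon$ |
| **Theorem 2** (explicit concave problem) | quasi-polynomial | $\varepsilon$ |

*Table 1. The first three rows are from Lázaro-Gredilla et al. (2024). The last two hold under the hypotheses of Theorem 1.*

In this section we state the main result, describe the messages that achieve it, and derive a small concave problem from the same construction.

### 3.1 VI for factored MDPs in polynomial time

**Theorem 1 (Variational formulation of planning, in polynomial size).** *Fix $N_a$, $\rho\in(0,1)$ and $\lambda\in\mathbb R$. Consider factored MDPs with influence at most $\rho$ that satisfy*
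$$\text{(a)}\quad\rho e^{|\lambda|}<1\qquad\text{or}\qquad\text{(b)}\quad|\lambda|\,\ell\le(1-\rho)^2/16 .$$
*Given such an MDP and $\varepsilon,\delta\in(0,1)$, a randomized algorithm running in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ returns a number $F^{\rm est}$ and a description of a distribution $\hat q=q_{\hat\pi,\hat\mu}$. With probability at least $1-\delta$, all of the following hold.*

1. *$|F^{\rm est}-F_\lambda|\le\varepsilon$ and $|F_\lambda(\hat q)-F_\lambda|\le\varepsilon$.*
2. *If $\lambda<0$, then $F_\lambda(q_{\pi,\hat\mu})-\varepsilon\le F_\lambda\le F_\lambda(q_{\hat\pi,\mu})+\varepsilon$ for all $\pi$ and $\mu$.*
3. *The policy $\hat\pi$ has utility at least $F_\lambda-\varepsilon$.*
4. *The policy can be evaluated at any state in polynomial time, and $\hat q$ can be sampled in expected polynomial time.*

*For $\lambda=0$, the degree of the polynomial is $O\big(1+\log N_a/\log(1/\rho)\big)$, with an absolute constant.*

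The proof is in Appendix D and uses the two lemmas below. For additive rewards, condition (a) is just $\rho<1$. Condition (b) covers every fixed $\lambda$ once the reward is spread over enough entities.

### 3.2 Planning with a shadow state

The backward message $V_t$ is a function on exponentially many states. Sampling can evaluate it at one state by querying a later message at other states. But each query starts new ones, so the cost grows exponentially with $T$. We remove this recursion by making the queried states *the same for every starting state*.

To do so, we run a *shadow* state $y$ next to the true state $x$. Both receive the same actions. Let $\gamma$ consist of two independent uniform variables per entity.

- The first draws $y'^{(i)}$ from $P_{t,i}(\cdot|y,a)$.
- The second draws $x'^{(i)}$ given $y'^{(i)}$, under a maximal coupling of $P_{t,i}(\cdot|x,a)$ and $P_{t,i}(\cdot|y,a)$.

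The resulting map $(x',y')=\Phi_t(x,y,a,\gamma)$ has three properties.

- **(C1)** $x'\sim P_t(\cdot|x,a)$, $y'\sim P_t(\cdot|y,a)$, and the pairs $(x'^{(i)},y'^{(i)})$ are independent across $i$.
- **(C2)** $y'$ is a function of $(y,a,\gamma)$ alone.
- **(C3)** $\langle d(x',y')\rangle\le\rho\,d(x,y)$.

For (C3), the left side is a sum of total variation distances. Apply Eq. (1) and the triangle inequality along a shortest path from $x$ to $y$.

Fix a window length $k$ and put $\tau=\tau(t)=\min(t+k,T)$. Within the window, rewards are collected by the true state, and a terminal value $v$ is read at the shadow:
$$U_\tau(x,y)=v(y),\qquad G_s(x,y,a)=\mathcal C\big[R_s(x,a,x')+U_{s+1}(x',y')\big],\qquad U_s=\max_aG_s.\tag{4}$$
We start the shadow at the reference state and define $(\mathcal W_tv)(x,a)=G_t(x,o,a)$. The operator $\mathcal W_t$ is monotone and commutes with adding constants, so it is 1-Lipschitz in the maximum norm.

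Write $\operatorname{osc}f=\max f-\min f$.

**Lemma 1 (Forgetting).** *Under the hypotheses of Theorem 1, there is $L=O(\log n)$ with $\operatorname{osc}V_t\le L$ for all $t$. For each $\eta\in(0,1)$ there is $k=O(\log(n/\eta))$ with*
$$\|\mathcal W_tV_\tau-Q_t\|_\infty\le\eta\qquad\text{for all }t.$$
*Both $L$ and $k$ are explicit functions of $N_e,\rho,\lambda,\eta$.*

The proof is in Appendix B.

### 3.3 Messages of polynomial size

Plain nested sampling of Eq. (4) needs polynomially many samples at each of $k$ levels, which is quasi-polynomial in total. We use instead the recursive multilevel scheme of Beck et al. (2023), with its randomness drawn in advance. By (C2), the shadow states at its leaves do not depend on $x$.

**Lemma 2 (Finite messages).** *Let $B\ge1$ and $\eta,\delta\in(0,1)$. One can draw a random seed that determines a set $S_t\subseteq\mathcal X$ and an operator $\widehat{\mathcal W}_t$ with the following properties.*

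1. *The whole function $\widehat{\mathcal W}_tv$ depends on $v$ only through its values on $S_t$.*
2. *For each fixed $v$ with $\|v\|_\infty\le B$, we have $\|\widehat{\mathcal W}_tv-\mathcal W_tv\|_\infty\le\eta$ with probability at least $1-\delta$.*
3. *Drawing the seed, listing $S_t$, and evaluating $\widehat{\mathcal W}_tv$ at any $(x,a)$ each take time at most*
$$N_a^{O(k)}\,e^{O(|\lambda|(k+B))}\,\mathrm{poly}\big(n,k+B,1/\eta,\log(1/\delta)\big),$$
*with absolute constants.*

The proof is in Appendix C.

The algorithm is a single backward pass. Set $B=L+1$ and $\hat V_T=0$. For $t=T-1,\dots,0$, draw a fresh seed and put
$$v_t=\operatorname{clip}_{[-B,B]}\big(\hat V_\tau-\hat V_\tau(o)\big),\qquad\hat Q_t=\hat V_\tau(o)+\widehat{\mathcal W}_tv_t,\qquad\hat V_t=\max_a\hat Q_t.\tag{5}$$
The message stored at time $t$ consists of the seed, the number $\hat V_\tau(o)$, and the table of $v_t$ on $S_t$. From these, $\hat Q_t$ can be evaluated anywhere without consulting a later message.

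The output is $F^{\rm est}=\hat V_0(o)$ together with
$$\hat\pi_t(x)\in\arg\max_a\hat Q_t(x,a),\qquad\hat\mu_t(x'|x,a)\propto P_t(x'|x,a)\,e^{\lambda(R_t(x,a,x')+\hat V_{t+1}(x'))}.\tag{6}$$

### 3.4 A small concave problem

The multilevel estimator has signed weights, so it does not describe an MDP. At a quasi-polynomial cost we can keep the exact form of Eq. (3), planning entropy included, on a smaller factor graph.

**Theorem 2 (Compressed concave formulation).** *Assume the hypotheses of Theorem 1 and $\lambda\ge0$. In randomized time $\exp(O(\log^2\frac n{\varepsilon\delta}))$, and without reading the rewards, one can build a flat MDP whose transitions are labelled by triples $(x,a,x')$. Give each transition the reward of its label, and let $F^{\rm flat}_\lambda(q)$ be Eq. (2) for this MDP. For each reward function satisfying the hypotheses, with probability at least $1-\delta$,*
$$\big|F_\lambda-\max_qF^{\rm flat}_\lambda(q)\big|\le\varepsilon .$$

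The proof is in Appendix E.

## 4 The limits of tractable planning inference

### 4.1 The balance between noise and risk

Information about the state survives a step at rate $\rho$, while the utility can reweight a trajectory by $e^{|\lambda|}$ per step. If the product exceeds one, an exponentially unlikely event can come to dominate the utility. The event can be that a long computation ran without error.

**Theorem 3 (Hardness above the threshold).** *Fix rationals $\rho\in(0,1]$ and $\lambda$ with $\rho e^{|\lambda|}>1$, or take $(\rho,\lambda)=(1,0)$. For some constant $\varepsilon>0$, approximating $F_\lambda$ within $\varepsilon$ is PSPACE-hard for factored MDPs with influence at most $\rho$. This holds with $N_a=2$, $N_s=3$, stationary dynamics, at most two parents per entity, and a reward that reads one entity.*

The proof is in Appendix F. Since $e^{|\lambda|}$ is irrational for rational $\lambda\ne0$, Theorems 1 and 3 together cover all rational parameters.

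**Corollary (Sharp threshold).** *Fix $N_a\ge2$ and rationals $\rho>0$ and $\lambda$, and assume $\mathrm{BPP}\ne\mathrm{PSPACE}$. The utility of all factored MDPs with influence at most $\rho$ can be approximated within $\varepsilon$ in randomized time $\mathrm{poly}(n,1/\varepsilon)$ if and only if $\rho e^{|\lambda|}<1$.*

### 4.2 The number of actions

Theorem 1 fixes $N_a$, and its degree grows with $N_a$. This is unavoidable under the randomized form of the exponential time hypothesis (Impagliazzo and Paturi, 2001). The hypothesis says that for some $s_0>0$, no bounded-error algorithm decides 3-SAT on $m$ variables in time $O(2^{s_0m})$.

**Theorem 4 (Optimal degree for additive rewards).** *Assume this hypothesis. Fix $N_a\ge2$ and a rational $\rho\in(0,1)$. Suppose that a bounded-error algorithm approximates $F_0$ within $\rho/5$ in time $O(n^c)$, $c\ge1$, on all factored MDPs with influence at most $\rho$. Then*
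$$c\ge\frac{s_0}6\cdot\frac{\log N_a}{\log(1/\rho)} .$$

The proof is in Appendix G.

### 4.3 Why simpler approximations do not suffice

Low influence does not make the existing approximations accurate. Take two fair coins, redrawn at every step, and let the reward be the fraction of coins that match a binary action. The influence is zero and $F_0=\frac34(T-1)$. Marginal MAP inference fixes the actions in advance and obtains $\frac12(T-1)$. The local relaxation obtains $T-1$, because its pseudo-marginals can tie the action to each coin separately.

Nor can the horizon be truncated. Let $x_{t+1}=a_t$, which also has influence zero. Pay $\frac12$ at each $t\ge2$ for repeating the previous action, and a further $\frac12$ if the last action equals a target. Any first action other than the target loses $\frac12$, however large $T$ is. This is why Eq. (5) passes a table back from the end of each window.

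## 5 Related work

Our starting point is Theorem 1 of Lázaro-Gredilla et al. (2024). Liu and Ihler (2012, Theorem 3.1) give an entropy-corrected formula for general influence diagrams, and Anantharam and Borkar (2017) give one for the risk-sensitive growth rate. Nuijten et al. (2026) combine the planning correction with those of active inference. These works do not give an accuracy guarantee at polynomial cost for factored models of unbounded treewidth. The programs of Guestrin et al. (2003) and Parmentier et al. (2019) have size exponential in a width parameter. General factored planning with a polynomial horizon is PSPACE-hard (Littman, 1997). Theorem 3 adds that hardness persists down to the threshold.

The closest algorithmic work is Beck et al. (2023), which builds on multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). It solves MDPs with a fixed number of actions and a *fixed discount factor* in time polynomial in the dimension and $1/\varepsilon$, improving on sparse sampling (Kearns et al., 2002). The exponent grows without bound as the discount approaches one. Syed and Wang (2023) and Şen et al. (2026) obtain polynomial dependence on $1/\varepsilon$ for a fixed number of nested stages. The telescoping estimator in Appendix C comes from this line of work. Our addition is the shadow state, which confines the estimator to logarithmic windows and joins the windows through finite tables.

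Rust (1997) also stores values on a shared random set of states, but relies on transition densities, which severely restricts the high-dimensional models covered (Bray, 2022). Our construction borrows the contraction argument of path coupling (Bubley and Dyer, 1997), the use of coalescence to erase a starting state (Propp and Wilson, 1996), and the use of noise drawn in advance (Ng and Jordan, 2000).

In networked multi-agent problems, Dobrushin-type conditions give spatial decay of value functions and justify localized policies (Qu et al., 2020; Zhang et al., 2022; Chakraborty et al., 2026). Those models allow one action per agent, which we do not. To our knowledge, neither a fully polynomial scheme for undiscounted planning under Eq. (1) alone, even at $\lambda=0$, nor the threshold $\rho e^{|\lambda|}=1$ was known.

## 6 Discussion

Planning inference in a factored MDP can be solved without relaxing its entropy or its domain whenever $\rho e^{|\lambda|}<1$, and it is PSPACE-hard beyond that threshold. These are complexity results: our exponents are large and we report no experiments.

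Two cases remain open. One is the critical curve $\rho e^{|\lambda|}=1$ with $\lambda\ne0$. The other is an unnormalized sum of $N_e$ local rewards at a small constant nonzero risk, which in our normalization makes $\lambda$ grow with $N_e$.

## References

- Anantharam, V. and Borkar, V. S. (2017). A variational formula for risk-sensitive reward. *SIAM J. Control Optim.* 55.
- Beck, C., Jentzen, A., Kleinberg, K. and Kruse, T. (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
- Bray, R. L. (2022). A comment on "Using randomization to break the curse of dimensionality". *Econometrica* 90.
- Bubley, R. and Dyer, M. (1997). Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*.
- Chakraborty, S., Rege, A. K., Monteleoni, C. and Chen, L. (2026). A unified framework for locality in scalable MARL. arXiv:2602.16966.
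- Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.* 15.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.
- Guestrin, C., Koller, D., Parr, R. and Venkataraman, S. (2003). Efficient solution algorithms for factored MDPs. *JAIR* 19.
- Heinrich, S. (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- Howard, R. A. and Matheson, J. E. (1972). Risk-sensitive Markov decision processes. *Management Science* 18.
- Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *JCSS* 62.
- Kearns, M., Mansour, Y. and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.
- Lázaro-Gredilla, M., Ku, L. Y., Murphy, K. P. and George, D. (2024). What type of inference is planning? *NeurIPS*. arXiv:2406.17863.
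- Littman, M. L. (1997). Probabilistic propositional planning: representations and complexity. *AAAI*.
- Liu, Q. and Ihler, A. (2012). Belief propagation for structured decision making. *UAI*. arXiv:1210.4897.
- Ng, A. Y. and Jordan, M. I. (2000). PEGASUS: a policy search method for large MDPs and POMDPs. *UAI*.
- Nuijten, W. W. L., Lukashchuk, M., van de Laar, T. and de Vries, B. (2026). What type of inference is active inference? arXiv:2606.04935.
- Parmentier, A., Cohen, V., Leclère, V., Obozinski, G. and Salmon, J. (2019). Integer programming on the junction tree polytope for influence diagrams. arXiv:1902.07039.
- Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms* 9.
- Qu, G., Lin, Y., Wierman, A. and Li, N. (2020). Scalable multi-agent reinforcement learning for networked systems with average reward. arXiv:2006.06626.
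- Rust, J. (1997). Using randomization to break the curse of dimensionality. *Econometrica* 65.
- Şen, B., Hu, Y. and Kuhn, D. (2026). Multistage conditional compositional optimization. arXiv:2604.14075.
- Shamir, A. (1992). IP = PSPACE. *J. ACM* 39.
- Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095.
- von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*.
- Zhang, Y., Qu, G., Xu, P., Lin, Y., Chen, Z. and Wierman, A. (2022). Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116.

## Appendix A. Two standard facts

**The variational gap.** Define the normalized kernels
$$\mu^*_t(x'|x,a)=P_t(x'|x,a)\,e^{\lambda(R_t(x,a,x')+V_{t+1}(x')-Q_t(x,a))}.$$
For $\lambda\ne0$, conditionally on $(x_t,a_t)$,
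$$\tfrac1\lambda\mathrm{KL}(q\|\mu^*_t)=\tfrac1\lambda\mathrm{KL}(q\|P_t)-\langle R_t+V_{t+1}-Q_t\rangle_q .$$
Average under $q$, sum over $t$, and use $\sum_t\langle V_t(x_t)-V_{t+1}(x_{t+1})\rangle_q=F_\lambda$. This gives
$$F_\lambda-F_\lambda(q)=\sum_t\big\langle V_t(x_t)-Q_t(x_t,a_t)\big\rangle_q+\frac1\lambda\sum_t\big\langle\mathrm{KL}\big(q(\cdot|x_t,a_t)\,\|\,\mu^*_t(\cdot|x_t,a_t)\big)\big\rangle_q.\tag{7}$$
For $\lambda=0$, the same telescoping gives Eq. (7) without its second term.

The first term is nonnegative and vanishes for a greedy policy. The second has the sign of $\lambda$ and vanishes for $\mu=\mu^*$. Both formulas of Section 2.2 follow.

**Perturbing $\mathcal C$.** The functional $\mathcal C$ is monotone, commutes with adding constants, and satisfies the tower rule $\mathcal C[Z]=\mathcal C[\mathcal C[Z|\mathcal F]]$. If $Z$ and $Z'$ take values in a common interval of length $r$, then
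$$|\mathcal C[Z]-\mathcal C[Z']|\le e^{|\lambda|r}\,\langle|Z-Z'|\rangle.\tag{8}$$
To see this, put $Z_u=(1-u)Z+uZ'$. The derivative of $\mathcal C[Z_u]$ is $\langle(Z'-Z)e^{\lambda Z_u}\rangle/\langle e^{\lambda Z_u}\rangle$, and $e^{\lambda Z_u}/\langle e^{\lambda Z_u}\rangle\le e^{|\lambda|r}$.

## Appendix B. Proof of the forgetting lemma

If $\tau=T$, then $V_\tau=0$ and $\mathcal W_tV_\tau=Q_t$ by (C1). So only windows of full length need a bound.

### B.1 Condition (a)

Let $\theta=\rho e^{|\lambda|}<1$. Regard $\Phi$ as an MDP on pairs of states. By (C3), under any policy of this MDP and from any starting pair,
$$\Pr[x_{t+k}\ne y_{t+k}]\le\langle d(x_{t+k},y_{t+k})\rangle\le N_e\rho^k.\tag{9}$$
If a payoff involves only one component of the pair, its optimal value is the same as in the original MDP. This follows from (C1) by backward induction.

*Oscillation.* Let $k_0=O(\log n)$ be the least positive integer with
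$$N_e(k_0+1)e^{|\lambda|}\theta^{k_0}\le1,$$
and let $L=k_0+1$. We prove $\operatorname{osc}V_t\le L$ by backward induction. If $T-t<k_0$, it follows from $0\le V_t\le T-t$.

Otherwise, let $h(x)$ be the optimal value of $\mathcal C[V_{t+k_0}(x_{t+k_0})]$ from $x_t=x$, with no intermediate rewards. Then $h\le V_t\le h+k_0$. The numbers $h(x)$ and $h(y)$ are optimal values of the pair MDP started at $(x,y)$, for the payoffs $V_{t+k_0}(x_{t+k_0})$ and $V_{t+k_0}(y_{t+k_0})$. Applying Eqs. (8) and (9) to each policy gives
$$|h(x)-h(y)|\le e^{|\lambda|L}LN_e\rho^{k_0}=N_e(k_0+1)e^{|\lambda|}\theta^{k_0}\le1 .$$
Hence $\operatorname{osc}V_t\le k_0+1=L$.

*Window error.* Start the pair MDP at $(x,o)$ with first action $a$. Then $Q_t(x,a)$ and $(\mathcal W_tV_\tau)(x,a)$ are its optimal values for the payoffs
$$\sum_{s=t}^{\tau-1}R_s(x_s,a_s,x_{s+1})+V_\tau(x_\tau)\qquad\text{and}\qquad\sum_{s=t}^{\tau-1}R_s(x_s,a_s,x_{s+1})+V_\tau(y_\tau).$$
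These lie in a common interval of length $k+L$. They differ by at most $L$, and only when $x_\tau\ne y_\tau$. By Eqs. (8) and (9),
$$\|\mathcal W_tV_\tau-Q_t\|_\infty\le N_eLe^{|\lambda|L}\theta^k .$$
This is at most $\eta$ for
$$k=\big\lceil\log(N_eLe^{|\lambda|L}/\eta)\,/\log(1/\theta)\big\rceil=O(\log(n/\eta)).\tag{10}$$

### B.2 Condition (b)

Now put $b=4\ell/(1-\rho)$ and $\theta=(1+\rho)/2$, so that $\theta b=b-2\ell$. Condition (b) gives
$$2|\lambda|b\le\frac{1-\rho}2\le\frac{1-\rho}{1+\rho}\le\log\frac{1+\rho}{2\rho},$$
and hence $\rho e^{2|\lambda|b}\le\theta$.

Let $f$ be $b$-Lipschitz with respect to $d$, and let $0\le c\le b$. We claim that for one coupled step from $(x,y)$,
$$\big|\mathcal C[f(x')\pm c\,d(x',y')]-\mathcal C[f(x')]\big|\le\theta c\,d(x,y).\tag{11}$$
Add the terms $\pm c\,\mathbf 1[x'^{(i)}\ne y'^{(i)}]$ one at a time. When adding the $i$-th, condition on all other pairs, which by (C1) does not affect the law of the $i$-th pair. The variables before and after the addition then lie in a common interval of length $b+c\le2b$. By Eq. (8) and the tower rule, $\mathcal C$ changes by at most $e^{2|\lambda|b}c\Pr[x'^{(i)}\ne y'^{(i)}]$. Summing over $i$ and using (C3) proves Eq. (11).

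*Every $V_t$ is $(b-\ell)$-Lipschitz.* This holds at $T$. If it holds at $t+1$, then $f=R_t(x,a,\cdot)+V_{t+1}$ is $b$-Lipschitz, and
$$Q_t(y,a)\le\ell\,d(x,y)+\mathcal C[f(x')+b\,d(x',y')]\le Q_t(x,a)+(\ell+\theta b)\,d(x,y).$$
Since $\ell+\theta b=b-\ell$, it holds at $t$.

*Window error.* Take $v=V_\tau$ in Eq. (4). We claim that
$$|U_s(x,y)-V_s(x)|\le b\theta^{\tau-s}d(x,y).$$
At $s=\tau$ this is the Lipschitz bound. If it holds at $s+1$, then Eq. (11), with $f=R_s(x,a,\cdot)+V_{s+1}$ and $c=b\theta^{\tau-s-1}$, gives
$$|G_s(x,y,a)-Q_s(x,a)|\le b\theta^{\tau-s}d(x,y).$$
Maximizing over $a$ completes the induction. As $\ell\le1$,
$$\|\mathcal W_tV_\tau-Q_t\|_\infty\le\Delta_k:=\frac{4N_e\theta^k}{1-\rho},$$
which is at most $\eta$ for some $k=O(\log(n/\eta))$.

*Oscillation.* If the rewards in the window are replaced by zero, $(\mathcal W_tV_\tau)(x,a)$ no longer depends on $x$. Restoring them adds between $0$ and $k$. So $\operatorname{osc}V_t\le k+2\Delta_k$ for every $k$. Take $L=k_0+1$, where $k_0=O(\log n)$ is the least positive integer with $\Delta_{k_0}\le\frac12$. ∎

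## Appendix C. Proof that the messages have polynomial size

**An affine recursion.** Let $g(u)=(e^{\lambda u}-1)/\lambda$, with $g(u)=u$ when $\lambda=0$. This function is increasing and satisfies
$$g(\mathcal C[Z])=\langle g(Z)\rangle,\qquad g(r+u)=g(r)+e^{\lambda r}g(u).$$
Write $z=(x,y)$, $u_s=g(U_s)$ and $w_s=g(G_s)$. Eq. (4) becomes
$$w_s(z,a)=\langle Y\rangle,\qquad Y=g(R_s)+e^{\lambda R_s}u_{s+1}(z'),\qquad u_s=\max_aw_s .$$

On the interval $I=[-(k+B),k+B]$ we have
$$|g|\le K:=(k+B)e^{|\lambda|(k+B)},\qquad g'\ge\kappa:=e^{-|\lambda|(k+B)}.$$
Both $G_s$ and $R_s+U_{s+1}$ lie in $I$. In particular $|Y|\le K$.

**The estimator.** We define random functions $\hat u_{s,j}$ for levels $j\ge0$, backwards in $s$. Set $\hat u_{\tau,j}(x,y)=g(v(y))$.

For $s<\tau$, a *level-$m$ difference* is built from one noise vector $\gamma$, a copy of $\hat u_{s+1,m}$ and, if $m\ge1$, a copy of $\hat u_{s+1,m-1}$, all independent. With $z'=\Phi_s(z,a,\gamma)$, put
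$$Y_i=g(R_s)+e^{\lambda R_s}\hat u_{s+1,i}(z')\quad(i\ge0),\qquad Y_{-1}=0,\qquad D_m(z,a)=Y_m-Y_{m-1}.$$
Using mutually independent copies throughout, define
$$\hat w_{s,j}=\sum_{m=0}^j\big(\text{average of }8^{j-m}\text{ copies of }D_m\big),\qquad\hat u_{s,j}=\max_a\hat w_{s,j}.$$
The randomness forms a tree with noise vectors on its edges. The same tree serves all arguments $(z,a)$.

**Error.** Put $A_s=K^2(19N_ae^{2|\lambda|})^{\tau-s}$. We show by backward induction that
$$\big\langle(\hat u_{s,j}(z)-u_s(z))^2\big\rangle\le A_s4^{-j}\qquad\text{for all }z,j.$$
The error is zero at $s=\tau$. For $s<\tau$, let $\sigma=e^{|\lambda|}\sqrt{A_{s+1}}\ge K$.

Conditioning on $\gamma$ and using the induction hypothesis gives $\|Y_m-Y\|_2\le\sigma2^{-m}$ for $m\ge0$. This also holds for $m=-1$, because $|Y|\le K$. Hence $\|D_m\|_2\le3\sigma2^{-m}$.

The means telescope to $\langle\hat w_{s,j}\rangle=\langle Y_j\rangle$, so the bias is at most $\sigma2^{-j}$. The variance is at most
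$$\sum_{m=0}^j8^{-(j-m)}\,9\sigma^24^{-m}\le18\sigma^24^{-j}.$$
The mean squared error of $\hat w_{s,j}(z,a)$ is therefore at most $19\sigma^24^{-j}=A_s4^{-j}/N_a$. The induction closes because
$$\big(\max_a\hat w_{s,j}-\max_aw_s\big)^2\le\sum_a(\hat w_{s,j}-w_s)^2 .$$

**Uniformity in the state.** Let $j$ be the least level with $A_t4^{-j}\le(\kappa\eta)^2/4$. By Markov's inequality, $\hat w_{t,j}(x,o,a)$ is within $\kappa\eta$ of $w_t(x,o,a)$ with probability at least $\frac34$.

The seed consists of $J$ independent trees, where $J$ is the least odd integer with $J\ge8\log(N_aN_s^{N_e}/\delta)$. To compute $(\widehat{\mathcal W}_tv)(x,a)$, take the median of the $J$ estimates, clip it to $g(I)$, and apply $g^{-1}$. By Hoeffding's inequality and $g'\ge\kappa$, the error exceeds $\eta$ with probability at most $e^{-J/8}$. A union bound over $(x,a)$ proves property 2.

**Size.** The tree of $\hat u_{s,j}$ has at most $4^{\tau-s}16^j$ leaves. This follows by induction from
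$$\sum_{m=0}^j8^{j-m}\cdot2\cdot4^{\tau-s-1}16^m\le4^{\tau-s}16^j .$$
An evaluation follows each root-to-leaf path under each sequence of at most $k$ actions, and reads $v$ at the final shadow state. The shadow starts at $o$. By (C2), its final state is determined by the path and the actions, whatever $x$ is.

Let $S_t$ be the set of these final states. This proves property 1, and $|S_t|\le J(4N_a)^k16^j$. Each path costs at most $k$ coupled transitions, and the choice of $j$ gives $4^j\le16A_t/(\kappa\eta)^2$. Property 3 follows. ∎

## Appendix D. Proof of Theorem 1

Let $\eta=\varepsilon/(8T^2)$ and $\xi=2T\eta=\varepsilon/(4T)$. Take $L$ and $k$ from Lemma 1. Run Eq. (5), using Lemma 2 with failure probability $\delta/T$ at each step.

**Accuracy of the messages.** The function $v_t$ is bounded by $B$ and depends only on the seeds of later times. Conditioning on those seeds, Lemma 2 applies. So with probability at least $1-\delta$,
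$$\|\widehat{\mathcal W}_tv_t-\mathcal W_tv_t\|_\infty\le\eta\qquad\text{for all }t.$$

On this event we prove $\|\hat Q_t-Q_t\|_\infty\le2\eta(T-t)$ by backward induction. The induction hypothesis, or $\hat V_T=V_T$, gives
$$\|\hat V_\tau-V_\tau\|_\infty\le2\eta(T-\tau)\le\tfrac12.$$
Hence $|\hat V_\tau-\hat V_\tau(o)|\le L+1=B$, and the clipping is inactive. Therefore
$$\|\hat Q_t-Q_t\|_\infty\le\eta+\|\mathcal W_t\hat V_\tau-\mathcal W_tV_\tau\|_\infty+\|\mathcal W_tV_\tau-Q_t\|_\infty\le2\eta+2\eta(T-\tau)\le2\eta(T-t).$$
All messages are thus within $\xi$ of the exact ones. In particular $|F^{\rm est}-F_\lambda|\le\varepsilon$.

**The variational solution.** By Eq. (6), for all $t,x,a$,
$$0\le V_t(x)-Q_t(x,\hat\pi_t(x))\le2\xi,\qquad\mathrm{KL}(\hat\mu_t\|\mu^*_t)\le\max\log(\hat\mu_t/\mu^*_t)\le2|\lambda|\xi .$$
The first term of Eq. (7) is therefore at most $\varepsilon/2$ whenever $q$ uses $\hat\pi$. The second is at most $\varepsilon/2$ in absolute value whenever $q$ uses $\hat\mu$. Together with the signs of the two terms, this proves claims 1 and 2.

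Backward induction, using that $\mathcal C$ is monotone and commutes with constants, shows that the value of $\hat\pi$ from time $t$ is at least $V_t-2\xi(T-t)$. This proves claim 3.

**Sampling.** To sample $\hat\mu_t(\cdot|x,a)$, propose $x'\sim P_t(\cdot|x,a)$ and accept with probability
$$\exp\Big(\lambda\big(R_t(x,a,x')+\hat V_{t+1}(x')-\hat V_{t+1}(o)\big)-|\lambda|(B+1)\Big).$$
This lies between $e^{-2|\lambda|(B+1)}$ and $1$. Since $B=O(\log n)$, the expected number of proposals is polynomial.

**Running time.** Let $C$ be the bound in Lemma 2. It is polynomial because $k+B=O(\log(n/\varepsilon))$. Storing the message at time $t$ takes $|S_t|+1$ evaluations of $\hat V_\tau$, each using only the message stored at $\tau$. The total time is $O(TN_aC^2)$, and evaluating $\hat\pi$ costs $O(N_aC)$. This completes claim 4.

For $\lambda=0$, Eq. (10) gives $k\le2\log(n/\eta)/\log(1/\rho)+O_\rho(1)$. Substituting this into $C$ gives the stated degree.

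**Precision.** We have counted real operations. With $p$-bit uniform variables, (C2) remains exact and each coupled transition changes by at most $\mathrm{poly}(n)2^{-p}$ in total variation. By Eq. (8), each window value then changes by at most $\mathrm{poly}(n/\varepsilon)2^{-p}$. Each of the $k$ layers of the estimator amplifies rounding errors by at most $2(j+1)e^{|\lambda|}$, and $g^{-1}$ amplifies them by at most $1/\kappa$. So polynomially many bits make these errors negligible compared with $\eta$. ∎

## Appendix E. Proof of the compressed concave formulation

Let $\eta=\varepsilon/(2T)$ and take $L$ and $k$ from Lemma 1. Define $K$ and $\kappa$ as in Appendix C, with $B=L$. For each time step, draw
$$M=\big\lceil2K^2(\kappa\eta)^{-2}\log(2TN_aN_s^{2N_e}/\delta)\big\rceil$$
independent noise vectors.

**Construction.** The states of the flat MDP are the pairs reachable from $(o,o)$ under the following step at time $t$.

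1. If $k$ divides $t$, replace $(x,y)$ by $(y,o)$.
2. Apply $\Phi_t$ with one of the $M$ noise vectors for time $t$, chosen uniformly.

The label of the transition is $(x,a,x')$, where $x$ is the first component after any replacement.

The state just after a replacement is determined by the previous $k$ actions and noise indices. So at most $(N_aM)^{2k}$ states are reachable at any time. Since $k$ and $\log M$ are $O(\log\frac n{\varepsilon\delta})$, the construction takes the stated time.

**Accuracy.** Consider the windows that start at multiples of $k$. Let $\widetilde{\mathcal W}_t$ be $\mathcal W_t$ with the empirical noise law, and let $U_s$ be the exact values in Eq. (4) for $v=V_\tau-V_\tau(o)$. The functions $U_s$ do not depend on the samples, and $|g(R_s+U_{s+1})|\le K$.

Apply Hoeffding's inequality and a union bound over $(s,x,y,a)$. With probability at least $1-\delta$, every empirical mean of $g(R_s+U_{s+1})$ is within $\kappa\eta$ of its expectation. Each empirical backup of $U_{s+1}$ is then within $\eta$ of the exact one. Backups are 1-Lipschitz, so
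$$\|\widetilde{\mathcal W}_tV_\tau-\mathcal W_tV_\tau\|_\infty\le(\tau-t)\eta .$$

At the start of a window, the value of the flat MDP depends only on the second component of its state. Call it $\tilde V_t$. It satisfies $\tilde V_T=0$ and $\tilde V_t=\max_a\widetilde{\mathcal W}_t\tilde V_\tau$. With Lemma 1,
$$\|\tilde V_t-V_t\|_\infty\le\|\tilde V_\tau-V_\tau\|_\infty+(\tau-t)\eta+\eta .$$
Summing over windows gives $|\tilde V_0(o)-F_\lambda|\le2T\eta=\varepsilon$. Finally, Eq. (3) for the flat MDP gives $\tilde V_0(o)=\max_qF^{\rm flat}_\lambda(q)$. ∎

## Appendix F. Proof of hardness above the threshold

We use the public-coin form of IP = PSPACE (Shamir, 1992). For every language in PSPACE, a polynomial-time map sends each input to a Boolean circuit whose game value
$$\omega=\max_{a_1}\mathbb E_{r_1}\cdots\max_{a_m}\mathbb E_{r_m}\,\mathrm{Circuit}(a_1,r_1,\dots,a_m,r_m)$$
is at least $\frac23$ for members and at most $\frac13$ for nonmembers. Here the $a_j$ are bits and the $r_j$ are fair coins.

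Append rounds, without coins, in which the player announces a copy of every coin and a value for every gate. Let $\varphi$ be the formula checking that each copy equals its coin, that the announced gate values are consistent with the copies and the original actions, and that the output is 1. The game for $\varphi$ has the same value $\omega$, and each coin occurs exactly once in $\varphi$.

**Entities.** Write $\varphi$ as a tree of gates with at most two inputs, with a separate leaf for each occurrence of a variable. Add a *token* leaf, and a root that takes the AND of the token and $\varphi$. Insert copy nodes so that each node has a *due time*:

- the token is due at time 1;
- a leaf for $a_j$ or $r_j$ is due at time $j+1$;
- an internal node is due one step after each of its inputs.

Let $t^*$ be the due time of the root and $N_g$ the number of internal nodes. Both are polynomial. Each node is an entity with values in $\{0,1,\bot\}$. There is one further entity, the *latch* $\zeta$.

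**Dynamics.** Let $\beta=1$ if $\lambda\ge0$, and $\beta=0$ otherwise. At time 1, the token is 1, the latch is 0, and everything else is $\bot$. At each step:

- An action leaf copies the action just taken, a coin leaf becomes a fresh fair bit, and the token becomes $\bot$.
- An internal node *fails* with probability $1-\rho$ and becomes $\bot$. Otherwise it applies its gate, giving $\bot$ if any input is $\bot$.
- If $\zeta=1$ or the root equals $\beta$, the latch becomes 1 with probability $\rho$. In all other cases it becomes 0.

Each entity is a parent of exactly one entity, and that child puts mass at least $1-\rho$ on a fixed value. So the influence is at most $\rho$.

The horizon is $T=t^*+h$, with $h$ chosen below. The reward is $\zeta_{t+1}$ if $\lambda\ge0$, and $1-\zeta_{t+1}$ otherwise.

**The probability of triggering the latch.** Because of the token, the root is $\bot$ at all times other than $t^*$. At $t^*$ it equals $\varphi(a,r)$ if no internal node failed on the step into its due time, and $\bot$ otherwise. The absence of such failures has probability $\rho^{N_g}$ and is independent of the coins.

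Fix a policy, and condition on all randomness other than the coins $r_j$. Each $a_j$ is then a function of the earlier coins, so the policy becomes a strategy in the game. Conversely, every strategy can be played, because $r_j$ is visible at time $j+1$.

Let $E$ be the event that the root equals $\beta$ at $t^*$. It follows that
$$\max_\pi\Pr[E]=\rho^{N_g}\omega\quad(\beta=1),\qquad\min_\pi\Pr[E]=\rho^{N_g}(1-\omega)\quad(\beta=0).$$
For $(\rho,\lambda)=(1,0)$, take $h=1$. Then $F_0=\omega$, which settles this case.

**Amplification for $\lambda\ne0$.** Let $D=\sum_t\zeta_t$. Outside $E$ we have $D=0$. Given $E$, the law of $D$ does not depend on the policy, and $\Pr[D=h\mid E]=\rho^h$. Thus
$$X:=\rho^{N_g}\big(\langle e^{|\lambda|D}\mid E\rangle-1\big)\ge\rho^{N_g}\big((\rho e^{|\lambda|})^h-1\big).$$
Since $\rho e^{|\lambda|}>1$, some $h=O(N_g)$ gives $X\ge1$. The utility is
$$F_\lambda=\begin{cases}\frac1\lambda\log(1+X\omega),&\lambda>0,\\[2pt] T-1-\frac1{|\lambda|}\log\big(1+X(1-\omega)\big),&\lambda<0.\end{cases}$$
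Both expressions increase with $\omega$. Their values at $\omega=\frac23$ and $\omega=\frac13$ differ by
$$\frac1{|\lambda|}\log\frac{3+2X}{3+X}\ge\frac1{|\lambda|}\log\frac54 .$$
These two values can be computed to any constant accuracy in polynomial time, since $X$ is an explicit sum of $O(h)$ terms. An approximation of $F_\lambda$ within $\log(5/4)/(3|\lambda|)$ therefore decides membership. ∎

## Appendix G. Proof that the degree is optimal

Take a 3-CNF formula on $m$ variables with no repeated clauses. Write it as a complete binary tree of AND and OR gates over literals, of depth $O(\log m)$, duplicating subformulas where needed. Split the variables into $h=\lceil m/\lfloor\log_2N_a\rfloor\rceil$ groups of at most $\lfloor\log_2N_a\rfloor$ variables. Action $a_t$ encodes an assignment to group $t$.

We build a tree of binary entities, with due times as in Appendix F. A leaf for a literal of group $t$ takes the value of that literal under the last action, and is due at time $t+1$. An internal node becomes 0 with probability $1-\rho$, and otherwise applies its gate, which is AND, OR or copy. The influence is again at most $\rho$.

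Say that a tree has *strength* $p$ for a subformula if, at its due time, its root

- is 0 whenever the actions falsify the subformula, and
- is 1 with probability at least $p$ for each fixed action sequence that satisfies it.

We restore strength by redundancy, following the idea of von Neumann (1956). A *boost* is the OR of $\nu=\lceil4/\rho^2\rceil$ disjoint copies of a tree. It multiplies the size by at most $\nu+1\le(2/\rho)^3$, and turns strength $p$ into strength
$$\rho\big(1-(1-p)^\nu\big)\ge\tfrac\rho2\min(1,\nu p)\ge\min(\rho/2,\,2p/\rho).$$

**Literals.** Delay each literal to time $h+1$ with copy nodes, which gives strength $\rho^h$. Then apply $\lceil h\log(1/\rho)/\log(2/\rho)\rceil$ boosts. The result has strength $\rho/2$ and size $O_\rho(h\rho^{-3h})$.

**Gates.** A gate applied to two disjoint trees of strength $\rho/2$ has strength at least $\rho^3/4$, and two boosts restore $\rho/2$. Each of the $O(\log m)$ levels of the formula thus multiplies the size by a constant depending on $\rho$.

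Let the horizon be the due time of the final root, and pay a single reward equal to the value of the root at that time. Then $F_0\ge\rho/2$ if the formula is satisfiable, and $F_0=0$ if it is not. All tables have constant size. Both the size $n$ and the time to build the instance are at most
$$\rho^{-3h}\,\mathrm{poly}(m)\le2^{6m\log(1/\rho)/\log N_a}\,\mathrm{poly}(m).$$
The assumed algorithm therefore decides 3-SAT in time $2^{6cm\log(1/\rho)/\log N_a}\,\mathrm{poly}(m)$. The hypothesis forces $6c\log(1/\rho)/\log N_a\ge s_0$. ∎
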